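# From $\mathcal H_2$ Optimality to Error Bounds: Two-Sided Singular Value Estimates for Infinite-Dimensional Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a two-sided a priori bound for $\mathcal H_2$ optimal model reduction. Let $\mathcal G$ be any transfer function in $\mathcal H_2(U,Y)$, where $U$ and $Y$ are separable Hilbert spaces, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of its scaled Hankel operator. Glover, Lam and Partington observed in 1991 that the least error $e_r$ of a stable model with $r$ states satisfies $e_r^2\ge\sum_{k>r}\sigma_k^2$. We prove the converse estimate
$$e_r\le 22\Big(r\sigma_{r+1}^2+\sum_{k>r}\sigma_k^2\Big)^{1/2}.$$
It holds at the same order $r$, and the constant is independent of the state, input and output dimensions. The term $r\sigma_{r+1}^2$ is necessary even for scalar systems. For all $m\ge r$, we also determine up to absolute constants the largest possible ratio between $e_m$ and the lower bound at order $r$. The proof uses the first-order optimality conditions to turn the $\mathcal H_2$ problem into a frequency-weighted Hankel-norm problem.

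## 1 Introduction

A linear time-invariant (LTI) system with state space $X$, input space $U$ and output space $Y$ has the form
$$\dot x(t)=\mathcal Ax(t)+\mathcal Bu(t),\qquad y(t)=\mathcal Cx(t),\qquad x(0)=0. \tag{1}$$
Here $\mathcal A$ generates an exponentially stable $C_0$-semigroup $(\mathcal T_t)$ on the Banach space $X$, the operators $\mathcal B,\mathcal C$ are bounded, and $U,Y$ are separable Hilbert spaces. The impulse response is $g(t)=\mathcal C\mathcal T_t\mathcal B$, and its Laplace transform $\mathcal G$ is the transfer function. Throughout, we assume that
$$\|\mathcal G\|_{\mathcal H_2}^2=\int_0^\infty\|g(t)\|_{\mathcal N_2}^2\,\mathrm dt<\infty,$$
where $\mathcal N_2$ is the Hilbert–Schmidt class. Apart from the examples, our theorems need only this assumption and do not use the realization (1).

Model reduction replaces (1) by a system with $r$ states and transfer function
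$$\mathcal G_r(s)=\mathcal C_r(s\mathcal E_r-\mathcal A_r)^{-1}\mathcal B_r, \tag{2}$$
where $\mathcal E_r,\mathcal A_r\in\mathbb C^{r\times r}$, $\mathcal B_r\in\mathcal L(U,\mathbb C^r)$ and $\mathcal C_r\in\mathcal L(\mathbb C^r,Y)$. We call (2) *stable* if $\mathcal E_r$ is invertible and the eigenvalues of $\mathcal E_r^{-1}\mathcal A_r$ have negative real parts. The optimal error is
$$e_r(\mathcal G):=\inf\{\|\mathcal G-\mathcal G_r\|_{\mathcal H_2}:\ \mathcal G_r\text{ stable with }r\text{ states}\}.$$

An optimal model with simple poles is a tangential Hermite interpolant of $\mathcal G$ at the reflections of those poles [17, 12]. Tilki, Breiten and Güğercin [22] recently extended this characterization to infinite-dimensional $U$ and $Y$. These conditions describe a minimizer, but they do not say how large its error is or how many states a given tolerance requires. For balanced truncation and Hankel-norm approximation, the Hankel singular values address these questions through upper and lower $\mathcal H_\infty$ bounds [7, 8, 13].

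A candidate for the same role in $\mathcal H_2$ is the *scaled Hankel operator* of Glover, Lam and Partington [9]; see also [5]. It maps $L_2(\mathbb R_+;U)$ to $L_2(\mathbb R_+;Y)$ by
$$(\Gamma_{\mathcal G}u)(t)=\frac1{\sqrt\pi}\int_0^\infty t^{-1/4}\,g(t+t')\,t'^{-1/4}\,u(t')\,\mathrm dt'. \tag{3}$$
Its Hilbert–Schmidt norm is $\|\mathcal G\|_{\mathcal H_2}$ and its rank is the McMillan degree. If $\sigma_k(\mathcal G)$ denotes its $k$th singular value, it follows that
$$e_r(\mathcal G)\ \ge\ \tau_r(\mathcal G):=\Big(\sum_{k>r}\sigma_k(\mathcal G)^2\Big)^{1/2}. \tag{4}$$
As recalled in [2], the authors of [9] did not expect (4) to be achievable, because a truncated singular value decomposition loses the Hankel structure.

For scalar systems, further lower bounds are given in [3, 2]. Baratchart and Seyfert [4] identify $e_r$ with an approximation number of a Hankel operator on $H^\infty$, which is not a singular value of a Hilbert space operator. Pekarskii's theorems [18], combined with the Schatten class criteria for weighted Hankel matrices [19, Chapter 6], relate the algebraic decay classes of $e_r$ and $\sigma_k$ in the scalar case. They do not compare the two sequences at a given order.

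In this paper we show that every $\mathcal G\in\mathcal H_2(U,Y)$ satisfies, for every $r\ge0$,
$$\boxed{\ \tau_r(\mathcal G)\ \le\ e_r(\mathcal G)\ \le\ 22\,\big(r\,\sigma_{r+1}(\mathcal G)^2+\tau_r(\mathcal G)^2\big)^{1/2}.\ } \tag{5}$$
Specifically,

- in Theorem 6, we show that every $\mathcal H_2$ stationary model of order $n$ lies within $\pi\sqrt{2n}\,\sigma_{k+1}(\mathcal G)$ of a stable model of order $k$;
- in Theorem 7, we deduce (5);
- in Corollaries 8 and 9, we characterize algebraic convergence rates and treat decoupled systems;
- in Theorem 10, we show that the worst case of $e_m^2/\tau_r^2$ is of order $(m+1)/(m+1-r)$ for all $m\ge r$;
- in Theorem 11, we show that scalar symmetric systems with bounded generator attain the upper bound in (5) at every order, up to a factor depending on the spectral interval.

Section 2 collects notation and the classical results we use. Section 3 treats stationary models. Section 4 proves the error bounds and their sharpness. Two proofs are deferred to the appendix.

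## 2 Mathematical preliminaries and notation

Hilbert spaces are complex, and $^*$ denotes the Hilbert adjoint. We write $s_k(T)$ for the singular values of $T$ and $\|T\|_{\mathcal N_p}$ for its Schatten norm. By the Paley–Wiener theorem, $\mathcal H_2(U,Y)$ is the space of Laplace transforms of functions in $L_2(\mathbb R_+;\mathcal N_2(U,Y))$.

Integrals over the unit circle $\mathbb T$ use normalized arc length. For a matrix function $Z$ on $\mathbb T$, put
$$\|Z\|_p=\Big(\int\|Z\|_{\mathcal N_p}^p\Big)^{1/p},\qquad \|Z\|_\infty=\operatorname*{ess\,sup}\|Z\|.$$
These norms obey Hölder's inequality and the usual duality. The Fourier coefficients of $Z$ are $\hat Z(k)$. The projections $P_+$ and $P_-$ retain those with $k\ge0$ and $k<0$, respectively. We identify the Hardy space $H^2(U)$ of the disc with $\ell_2(U)$ through $u=\sum_{j\ge0}u_jz^j$.

The Hankel matrix of $Z$ is $H_Z=[\hat Z(i+j)]_{i,j\ge0}$, and $\|H_Z\|\le\|Z\|_\infty$. If $H_Z$ is unbounded, we let it act on finitely supported sequences. For bounded analytic matrix functions $p,q$, let $T_p,T_q$ be the multiplication operators on $H^2$. Comparing entries gives, for bounded $Z$,
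$$T_q^*H_ZT_p=H_{Z'},\qquad Z'(z)=q(z)^*Z(z)p(\bar z). \tag{6}$$

We will use the numbers $a_j=4^{-j}\binom{2j}{j}$. The identity $\sum a_jz^j=(1-z)^{-1/2}$ and Wallis' inequalities give
$$\sum_{i+j=k}a_ia_j=1,\qquad \pi j\le a_j^{-2}\le\pi\big(j+\tfrac12\big),\qquad a_ia_j\ge\frac{2}{\pi(i+j+1)}. \tag{7}$$
Let $D$ be the unbounded diagonal operator $(Du)_j=a_j^{-1/2}u_j$.

A *model space* is a finite-dimensional subspace $K\subset H^2(\mathbb C^d)$ that is invariant under the backward shift $(u_0,u_1,\dots)\mapsto(u_1,u_2,\dots)$. Its orthogonal projection is $P_K$. The powers of the backward shift tend strongly to zero, so its restriction to $K$ has spectral radius less than one. Hence elements of $K$ have geometrically decaying coefficients, and $DP_K$ is bounded.

We use four classical theorems.

- **Beurling–Lax** [20]. For a model space $K$, one has $H^2(\mathbb C^d)\ominus K=\Theta H^2(\mathbb C^d)$, where $\Theta$ is a bounded analytic $d\times d$ matrix function that is unitary on $\mathbb T$.
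- **Fejér–Riesz** [20]. A trigonometric matrix polynomial that is positive definite on $\mathbb T$ equals $w^*w$ there, where $w$ is a matrix polynomial invertible on the closed disc.
- **Adamjan–Arov–Krein, matrix form** [1, 7], [19, Chapter 4]. Let $Z$ be a rational matrix function without poles on $\mathbb T$, and let $k\ge0$. There is $\Psi$ with $\|\Psi\|_\infty\le s_{k+1}(H_Z)$ and $\operatorname{rank}H_{Z-\Psi}\le k$.
- **Three lines** [10, Section III.13]. Let $M_\zeta$ be an entire matrix function that is bounded on $0\le\operatorname{Re}\zeta\le1$. If $\|M_\zeta\|\le1$ for $\operatorname{Re}\zeta=0$ and $\|M_\zeta\|_{\mathcal N_2}\le1$ for $\operatorname{Re}\zeta=1$, then $\|M_{1/2}\|_{\mathcal N_4}\le1$.

## 3 Reduction of stationary models via frequency-weighted Hankel-norm approximation

In this section we first transfer the problem to the circle. We then show that the ordinary Hankel operator of a stationary model factors through the scaled Hankel operator of the full system. Finally, we construct frequency weights that turn the other two factors into contractions.

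### 3.1 Revisiting the scaled Hankel operator

Expand $g(t)=\sum_{k\ge0}\hat F(k)\,e^{-t/2}L_k(t)$ in the orthonormal Laguerre basis, and set $F(z)=\sum_k\hat F(k)z^k$. The map $\mathcal G\mapsto F$ is unitary from $\mathcal H_2(U,Y)$ onto $H^2(\mathcal N_2(U,Y))$, and
$$\mathcal G(s)=\frac1{s+1/2}\,F\Big(\frac{s-1/2}{s+1/2}\Big). \tag{8}$$
Define
$$\Gamma_F=\big[\sqrt{a_i}\,\hat F(i+j)\sqrt{a_j}\,\big]_{i,j\ge0},\qquad \deg F=\operatorname{rank}\Gamma_F=\operatorname{rank}H_F.$$
The next lemma states the facts behind (4) in the generality we need.

**Lemma 1.** *Let $\mathcal G\in\mathcal H_2(U,Y)$ correspond to $F$.*

1. *The operators $\Gamma_{\mathcal G}$ and $\Gamma_F$ have the same singular values, and $\|\Gamma_F\|_{\mathcal N_2}=\|F\|_2$.*
2. *The following are equivalent: $\mathcal G$ has a stable realization with $r$ states; $F=C(I-zA)^{-1}B$ with bounded $B,C$ and $A\in\mathbb C^{r\times r}$ of spectral radius less than one; $\deg F\le r$.*
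3. *The infimum $e_r(\mathcal G)$ is attained, satisfies (4), and tends to zero as $r\to\infty$.*

*Proof.* The functions $\varphi_i(t)=(\sqrt\pi a_i)^{-1/2}t^{-1/4}e^{-t/2}L_i^{(-1/2)}(t)$ form an orthonormal basis of $L_2(\mathbb R_+)$. The addition formula $L_k(t+t')=\sum_{i+j=k}L_i^{(-1/2)}(t)L_j^{(-1/2)}(t')$ (see [21]) becomes
$$\pi^{-1/2}(tt')^{-1/4}e^{-(t+t')/2}L_k(t+t')=\sum_{i+j=k}\sqrt{a_ia_j}\,\varphi_i(t)\varphi_j(t').$$
Thus $\Gamma_F$ is the matrix of (3) in this basis. The norm identity follows from (7).

For the second assertion, (8) turns a stable model (2) into $C(I-zA)^{-1}B$ with
$$A=(\mathcal A_r-\tfrac12\mathcal E_r)^{-1}(\mathcal A_r+\tfrac12\mathcal E_r),\qquad B=(\tfrac12\mathcal E_r-\mathcal A_r)^{-1}\mathcal B_r,\qquad C=\mathcal C_r.$$
Conversely, one takes $\mathcal E_r=I-A$ and $\mathcal A_r=-(I+A)/2$. Such a function has $H_F=[CA^{i+j}B]$, which has rank at most $r$.

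If $\deg F\le r$, the range of $H_F$ is a backward shift invariant subspace of $\ell_2(Y)$ of dimension at most $r$. Let $A$ be the backward shift on it, let $Bu=(\hat F(i)u)_i$, and let $C$ extract the zeroth entry. Then $\hat F(k)=CA^kB$ and $A^k\to0$. Pad with zeros if the dimension is less than $r$.

The set $\{R:\deg R\le r\}$ is weakly closed, since it is defined by the vanishing of all minors of $H_R$ of size $r+1$. A minimizing sequence is bounded, and any weak limit point is a minimizer. The Eckart–Young theorem and the first assertion give (4). Finally, polynomials with finite rank coefficients are dense and have finite degree. ∎

From now on we use $e_r$, $\sigma_k$ and $\tau_r$ for $F$ and $\mathcal G$ interchangeably.

### 3.2 The optimality conditions as a factorization

Let $R=C(I-zA)^{-1}B$, where $A\in\mathbb C^{n\times n}$ has spectral radius less than one. We call $R$ a *stationary model of order $n$* for $F$ if $(A,B,C)$ is a critical point of $\|F-R\|_2^2$. Every minimizer is stationary. For simple poles, stationarity is expressed by the Hermite conditions of [22]. We use the state space form of these conditions, which goes back to Wilson [23] and allows multiple poles.

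The spaces $U_0=\operatorname{Range}B^*$ and $Y_0=\operatorname{Range}C$ are finite dimensional. Define
$$K_{\rm in}=\{(B^*A^{*j}\xi)_j:\xi\in\mathbb C^n\}\subset H^2(U_0),\qquad K_{\rm out}=\{(CA^i\eta)_i:\eta\in\mathbb C^n\}\subset H^2(Y_0).$$
Both are model spaces of dimension at most $n$. Denote their projections by $P_{\rm in}$ and $P_{\rm out}$.

**Lemma 2.** *If $R$ is stationary for $F$, then*
$$H_R=(DP_{\rm out})^*\,\Gamma_F\,(DP_{\rm in}). \tag{9}$$

*Proof.* Put $E=F-R$. Since $\hat R(k)=CA^kB$, the variations in $C$ and in $A$ give
$$\sum_{j\ge0}\hat E(j)B^*A^{*j}=0,\qquad \sum_{i,j\ge0}A^{*i}C^*\hat E(i+j+1)B^*A^{*j}=0.$$
Both series converge absolutely. Multiply the first by $C^*$ and the second by $A^*$ on the left, and add. This yields
$$\sum_{i,j\ge0}A^{*i}C^*\hat E(i+j)B^*A^{*j}=0.$$
Therefore, for $u\in K_{\rm in}$ and $v\in K_{\rm out}$,
$$\langle H_Ru,v\rangle=\sum_{i,j}\langle\hat F(i+j)u_j,v_i\rangle=\langle\Gamma_FDu,Dv\rangle.$$
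The claim follows because $H_R=[CA^iA^jB]=P_{\rm out}H_RP_{\rm in}$. ∎

### 3.3 Constructing the frequency weights

We need two estimates whose constants do not depend on the matrix size. In the scalar case, the first is due to Gohberg and Krupnik [11]. The second is an interpolation estimate of the kind used in [19, Chapter 6]. Both are proved in Appendix A.1.

**Lemma 3.** *Every matrix function $Z$ with $\|Z\|_4<\infty$ satisfies*
$$\|P_-Z\|_4^2\le2\|Z\|_4^2,\qquad \big\|[a_i^{1/4}\hat Z(i+j)a_j^{1/4}]_{i,j\ge0}\big\|_{\mathcal N_4}\le\|Z\|_4.$$

They give a matrix version of one of Pekarskii's Bernstein-type inequalities for rational functions [18]. Below, $P_K$ is the projection from $L_2(\mathbb T;\mathbb C^d)$, and $DP_K$ acts on a matrix function column by column.

**Lemma 4.** *Let $K\subset H^2(\mathbb C^d)$ be a model space with $\dim K\le n$. Every matrix function $Z$ with $d$ rows and $\|Z\|_4<\infty$ satisfies*
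$$\|DP_KZ\|_2^2\le\pi\sqrt{2n}\,\|Z\|_4^2.$$

*Proof.* Take $\Theta$ from the Beurling–Lax theorem and put
$$W=\Theta P_-(\Theta^*Z)=Z-\Theta P_+(\Theta^*Z).$$
Then $P_+W=P_KZ$, and $\|W\|_4^2\le2\|Z\|_4^2$ by Lemma 3. The columns of $H_W$ are backward shifts of columns of $P_KZ$, so they lie in $K$. Hence $M=[a_i^{1/4}\hat W(i+j)a_j^{1/4}]$ has rank at most $n$.

By (7),
$$a_k\sum_{i+j=k}\sqrt{a_ia_j}\ \ge\ \frac1{\sqrt{\pi(k+1)}}\sqrt{\frac{2(k+1)}\pi}=\frac{\sqrt2}\pi .$$
Combining this with the rank bound and Lemma 3 gives
$$\|DP_KZ\|_2^2=\sum_{k\ge0}\frac{\|\hat W(k)\|_{\mathcal N_2}^2}{a_k}\le\frac\pi{\sqrt2}\|M\|_{\mathcal N_2}^2\le\frac{\pi\sqrt n}{\sqrt2}\|M\|_{\mathcal N_4}^2\le\pi\sqrt{2n}\,\|Z\|_4^2.\qquad∎$$

We next replace the $L_4$ norm by a single weighted $L_2$ norm. This is a change of density in the sense of Maurey [16]; see [15] for Schatten classes. We give a direct proof.

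**Lemma 5.** *Let $K\subset H^2(\mathbb C^d)$ be a model space with $1\le\dim K\le n$, and let $\delta>0$. There is a $d\times d$ matrix polynomial $w$, invertible on the closed disc, such that*
$$\|w\|_4^2\le\pi\sqrt{2n}+\delta\qquad\text{and}\qquad\|DP_Ku\|\le\|wu\|_2\quad\text{for all }u\in H^2(\mathbb C^d).$$

*Proof.* Put $\kappa=\pi\sqrt{2n}$ and $m=\dim K$. Let the columns of $\Phi_0$ be an orthonormal basis of $K$, and let $S$ be the Gram matrix of the columns of $D\Phi_0$. The continuous $d\times m$ matrix function $\Phi=\Phi_0S^{1/2}$ satisfies
$$\|DP_Ku\|=\Big\|\int\Phi^*u\Big\|_{\mathbb C^m}.$$
Lemma 4 says that $\|\int\Phi^*Z\|_{\mathcal N_2}\le\sqrt\kappa\,\|Z\|_4$. By duality, $\|\Phi N\|_{4/3}\le\sqrt\kappa\,\|N\|_{\mathcal N_2}$ for all $N\in\mathbb C^{m\times m}$.

Let $\mathcal S$ be the set of positive semidefinite $m\times m$ matrices of trace one. Taking $N=\rho^{1/2}$ gives
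$$\int\operatorname{trace}(\Phi\rho\Phi^*)^{2/3}\le\kappa^{2/3}\qquad(\rho\in\mathcal S).$$
Fix $\varepsilon>0$, and let $\rho$ maximize $\int\operatorname{trace}(\Phi\rho\Phi^*+\varepsilon I)^{2/3}$ over the compact convex set $\mathcal S$. Set
$$\Omega=(\Phi\rho\Phi^*+\varepsilon I)^{1/3},\qquad \mu=\int\operatorname{trace}\Omega^2\le\kappa^{2/3}+d\varepsilon^{2/3}.$$
For a unit vector $\xi$, the derivative at $\rho$ in the direction $\xi\xi^*-\rho$ is nonpositive. Thus
$$\int\xi^*\Phi^*\Omega^{-1}\Phi\xi\ \le\ \int\operatorname{trace}(\Omega^{-1}\Phi\rho\Phi^*)\ \le\ \mu.$$
The Cauchy–Schwarz inequality now gives $|\xi^*\int\Phi^*u|^2\le\mu\int u^*\Omega u$. Hence the continuous positive definite weight $V=\mu\Omega$ satisfies
$$\|DP_Ku\|^2\le\int u^*Vu,\qquad\|V\|_2=\mu^{3/2}. \tag{10}$$

Choose $\varepsilon$ so that $\mu^{3/2}<\kappa+\delta$. By uniform approximation, there is a Hermitian trigonometric polynomial $V'\ge V$ with $\|V'\|_2\le\kappa+\delta$. Factor $V'=w^*w$ by the Fejér–Riesz theorem. Since $\|w\|_4^2=\|V'\|_2$, this $w$ has both properties. ∎

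### 3.4 Reducing a stationary model

We now apply frequency-weighted Hankel-norm approximation, as introduced by Latham and Anderson [14], with the weights of Lemma 5.

**Theorem 6 (Reduction of a stationary model).** *Let $F\in H^2(\mathcal N_2(U,Y))$, and let $R$ be a stationary model of order $n$ for $F$. Then, for every $k\ge0$,*
$$e_k(R)\le\pi\sqrt{2n}\;\sigma_{k+1}(F).$$

*Proof.* We may assume $R\ne0$. Since $R$ vanishes on $U_0^\perp$ and has range in $Y_0$, we regard it as a matrix function from $U_0$ to $Y_0$. Fix $\delta>0$, and let $p$ and $q$ be the weights of Lemma 5 for $K_{\rm in}$ and $K_{\rm out}$. Then $DP_{\rm in}T_{p^{-1}}$ and $DP_{\rm out}T_{q^{-1}}$ are contractions.

On $\mathbb T$, the function $\tilde R(z)=q(z)^{-*}R(z)p(\bar z)^{-1}$ is rational and has no poles. By (6) and (9),
$$H_{\tilde R}=T_{q^{-1}}^*H_RT_{p^{-1}}=(DP_{\rm out}T_{q^{-1}})^*\,\Gamma_F\,(DP_{\rm in}T_{p^{-1}}).$$
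Consequently $s_{k+1}(H_{\tilde R})\le\sigma_{k+1}(F)$. The Adamjan–Arov–Krein theorem provides $\Psi$ with
$$\|\Psi\|_\infty\le\sigma_{k+1}(F),\qquad\operatorname{rank}H_{\tilde R-\Psi}\le k.$$
Put $\Delta=P_+\big(q(z)^*\Psi(z)p(\bar z)\big)$. By (6), $H_{R-\Delta}=T_q^*H_{\tilde R-\Psi}T_p$, so $\deg(R-\Delta)\le k$. Hölder's inequality gives
$$e_k(R)\le\|\Delta\|_2\le\|q\|_4\|\Psi\|_\infty\|p\|_4\le(\pi\sqrt{2n}+\delta)\,\sigma_{k+1}(F).$$
Let $\delta\to0$. ∎

The singular value in Theorem 6 belongs to the full system. We can therefore apply the theorem at many orders without accumulating constants.

## 4 Error bounds for $\mathcal H_2$ optimal model reduction

### 4.1 The two-sided bound

**Theorem 7 (Singular value bounds for the optimal $\mathcal H_2$ error).** *Let $U,Y$ be separable Hilbert spaces and $\mathcal G\in\mathcal H_2(U,Y)$. Let $\sigma_k$ be the singular values of (3). For every $r\ge0$ there is an optimal stable model $\mathcal G_r$ with $r$ states, and*
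$$\Big(\sum_{k>r}\sigma_k^2\Big)^{1/2}\le\|\mathcal G-\mathcal G_r\|_{\mathcal H_2}\le22\Big(r\sigma_{r+1}^2+\sum_{k>r}\sigma_k^2\Big)^{1/2}.$$

*Proof.* By Lemma 1, only the upper bound remains. Write $e_k=e_k(F)$.

Let $0\le k<n$. Let $R$ be an optimal approximant of $F$ of degree at most $n$, and let $R'$ be an optimal approximant of $R$ of degree at most $k$. Put $E=F-R$ and $\Delta=R-R'$. Theorem 6 gives
$$\|\Delta\|_2\le\pi\sqrt{2n}\,\sigma_{k+1}.$$
For every scalar $t$, the function $R+t\Delta=(1+t)R-tR'$ has degree at most $n+k$. Hence $\|E-t\Delta\|_2\ge e_{n+k}$. Minimizing over $t$ yields
$$|\langle E,\Delta\rangle|^2\le\|\Delta\|_2^2\,(e_n^2-e_{n+k}^2).$$
Since $e_k\le\|E+\Delta\|_2$, we obtain
$$e_k^2-e_n^2\le\|\Delta\|_2^2+2\|\Delta\|_2\,(e_n^2-e_{n+k}^2)^{1/2}. \tag{11}$$

For $i\ge0$, set
$$N_i=2^i(r+1),\qquad\delta_i=e_{N_i-1}^2-e_{N_{i+1}-1}^2,\qquad\beta_i=2\pi\sqrt{N_i}\,\sigma_{N_i}.$$
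Apply (11) with $k=N_i-1$ and $n=N_{i+1}-1$. Then $\|\Delta\|_2\le\beta_i$ and $n+k\le N_{i+2}-1$, so
$$\delta_i\le\beta_i^2+2\beta_i\sqrt{\delta_{i+1}}. \tag{12}$$
For $i\ge1$, monotonicity gives $N_i\sigma_{N_i}^2\le2\sum_{N_{i-1}<k\le N_i}\sigma_k^2$. Therefore
$$\beta^2:=\sum_{i\ge0}\beta_i^2\le4\pi^2\Big((r+1)\sigma_{r+1}^2+2\sum_{k>r+1}\sigma_k^2\Big)\le8\pi^2\big(r\sigma_{r+1}^2+\tau_r^2\big).$$

Since $e_k\to0$, we have $\sum_i\delta_i=e_r^2$. Summing (12) and using the Cauchy–Schwarz inequality gives $e_r^2\le\beta^2+2\beta e_r$. Thus $e_r\le(1+\sqrt2)\beta$. The result follows from $(1+\sqrt2)\sqrt8\,\pi<22$. ∎

**Remark 4.1 (Gramians).** If the state space in (1) is a Hilbert space, define
$$\mathcal P=\frac1{\sqrt\pi}\int_0^\infty\mathcal T_t\mathcal B\mathcal B^*\mathcal T_t^*\frac{\mathrm dt}{\sqrt t},\qquad\mathcal Q=\frac1{\sqrt\pi}\int_0^\infty\mathcal T_t^*\mathcal C^*\mathcal C\mathcal T_t\frac{\mathrm dt}{\sqrt t}.$$
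Factoring (3) through $X$ shows that the nonzero $\sigma_k^2$ are the nonzero eigenvalues of $\mathcal P\mathcal Q$. Moreover, $\mathcal P=\pi^{-1}\int_0^\infty\mathcal P(\mu)\mu^{-1/2}\,\mathrm d\mu$, where $\mathcal P(\mu)$ is the ordinary Gramian of $(\mathcal A-\frac\mu2\,\mathrm{id}_X,\mathcal B)$, and likewise for $\mathcal Q$. Both sides of (5) are thus determined by Lyapunov equations and an eigenvalue problem.

**Remark 4.2 (Real systems).** If $\mathcal G$ is real, Theorem 7 also holds for real reduced models. A minimizer among real models satisfies the equations in Lemma 2. In (10), one may average $V(z)$ with $\overline{V(\bar z)}$, and then choose $w$ with real coefficients. The construction of $\Psi$ in [7] is real for real data. The other steps are unchanged.

For $m\ge r$, monotonicity gives $(m+1-r)\sigma_{m+1}^2\le\sum_{k=r+1}^{m+1}\sigma_k^2$. Consequently
$$m\sigma_{m+1}^2+\tau_m^2=(m+1)\sigma_{m+1}^2+\tau_{m+1}^2\le\frac{m+1}{m+1-r}\,\tau_r^2. \tag{13}$$

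**Corollary 8 (Convergence rates).** *Let $\mathcal G\in\mathcal H_2(U,Y)$.*

1. *For all $r$, one has $e_r\le22\sqrt{r+1}\,\tau_r$ and $e_{2r}\le32\,\tau_r$.*
2. *If $\sigma_{2k}\ge c\,\sigma_k$ for some $c>0$ and all $k$, then $\tau_r\le e_r\le22\sqrt{1+c^{-2}}\,\tau_r$ for all $r$.*
3. *For $\alpha>0$, one has $e_r=O(r^{-\alpha})$ if and only if $\sigma_k=O(k^{-\alpha-1/2})$.*
4. *For $0<p<2$, the sums $\sum_{r\ge0}(r+1)^{-p/2}e_r^p$ and $\sum_{k\ge1}\sigma_k^p$ are comparable, with constants depending only on $p$.*

*Proof.* The first assertion is (5) and (13) with $m=r$ and $m=2r$. The second follows from $\tau_r^2\ge(r+2)\sigma_{2r+2}^2\ge c^2r\sigma_{r+1}^2$. The third follows from (5) and $r\sigma_{2r}^2\le\tau_r^2$. With $\tau_r$ in place of $e_r$, the fourth is Stechkin's inequality for monotone sequences [6, Section 5]. The bounds $\tau_r\le e_r$ and $e_{2r+1}\le e_{2r}\le32\tau_r$ transfer it to $e_r$. ∎

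Separation of variables often splits a system with distributed inputs and outputs into infinitely many channels. Since the constant in (5) is absolute, these channels can be reduced separately.

**Corollary 9 (Decoupled systems).** *Let $\mathcal G=\bigoplus_i\mathcal G^{(i)}\in\mathcal H_2(U,Y)$ be block diagonal with respect to orthogonal decompositions of $U$ and $Y$. Some block diagonal stable model with at most $r$ states satisfies the upper bound in (5). In particular, some block diagonal stable model with at most $2r$ states has error at most $32\,e_r(\mathcal G)$.*

*Proof.* The singular values of $\Gamma_{\mathcal G}$ are those of its blocks taken together. Let $\lambda=\sigma_{r+1}(\mathcal G)$, and let $r_i$ count the singular values of the $i$th block that exceed $\lambda$. Then $\sum_ir_i\le r$, and Theorem 7 gives
$$\sum_ie_{r_i}(\mathcal G^{(i)})^2\le22^2\sum_{i,k}\min\{\sigma_k(\mathcal G^{(i)}),\lambda\}^2=22^2\big(r\lambda^2+\tau_r(\mathcal G)^2\big).$$
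The last assertion follows from (13) and (4). ∎

### 4.2 The trade-off between order and accuracy

The factor in (13) has the correct size for every pair of orders.

**Theorem 10 (Worst-case gap).** *For $0\le r\le m$, let $\Lambda(r,m)$ be the least constant such that $e_m(\mathcal G)^2\le\Lambda(r,m)\,\tau_r(\mathcal G)^2$ for all separable $U,Y$ and all $\mathcal G\in\mathcal H_2(U,Y)$. Then*
$$\frac13\cdot\frac{m+1}{m+1-r}\ \le\ \Lambda(r,m)\ \le\ 484\cdot\frac{m+1}{m+1-r}.$$
*The lower bound already holds for scalar rational transfer functions.*

*Proof.* The upper bound combines Theorem 7 and (13). The lower bound is proved in Appendix A.2. ∎

In particular, the case $m=r$ shows that the coefficient $r$ of $\sigma_{r+1}^2$ in (5) cannot be replaced by $o(r)$, whatever absolute constant stands in front.

### 4.3 Illustrative examples

The lower bound in (5) is attained for every nonincreasing square summable sequence $(\sigma_k)$. Take $\mathcal G(s)=S/(s+\frac12)$, where $S$ is a Hilbert–Schmidt operator with these singular values. Then $F=S$ and $\sigma_k(\mathcal G)=s_k(S)$. Truncating the singular value decomposition of $S$ gives $e_r=\tau_r$ for all $r$.

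The upper bound is attained by a familiar class of systems, which includes generators with continuous spectrum.

**Theorem 11 (Symmetric systems).** *In (1), let $X$ be a Hilbert space, $U=Y=\mathbb C$ and $\mathcal C=\mathcal B^*$. Let $\mathcal A$ be self-adjoint with spectrum in a compact interval $J\subset(-\infty,0)$. There is $c>0$, depending only on $J$, such that*
$$e_r\ge c\,\big(r\sigma_{r+1}^2+\tau_r^2\big)^{1/2}\qquad\text{for all }r\ge0.$$

*Proof.* By (4), it suffices to bound $\sqrt r\,\sigma_{r+1}$ by a multiple of $e_r$ for $r\ge1$.

The Laguerre coefficients of $e^{-\xi t}$ are $(\xi-\frac12)^k/(\xi+\frac12)^{k+1}$. The spectral theorem therefore gives $\hat F(k)=\int\lambda^k\,\mathrm d\nu(\lambda)$ for a finite positive measure $\nu$ on $[-q,q]$, where $q\in(0,1)$ depends only on $J$. Thus $\Gamma_F\ge0$, and
$$\langle\Gamma_FDu,Du\rangle=\int|u|^2\,\mathrm d\nu\qquad\text{whenever }Du\in\ell_2.$$

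Let $R=C(I-zA)^{-1}B$ be optimal with $r$ states, and let $b$ be the Blaschke product whose zeros are the $r$ eigenvalues of $A$. Put $\phi(z)=b(z)\overline{b(\bar z)}$. Then $\|\phi\|_2=1$, and $\phi(A)=0$ by the Cayley–Hamilton theorem. Hence
$$e_r\ge\Big|\sum_k\big(\hat F(k)-\hat R(k)\big)\hat\phi(k)\Big|=\int|b|^2\,\mathrm d\nu.$$
Move each zero of $b$ to the nearest point of $[-q,q]$ in the hyperbolic metric, and call the new product $b_0$. Projection onto a geodesic segment does not increase distances, so $|b_0|\le|b|$ on $[-q,q]$.

Consider $u=b_0v$ with $v\in H^2$, $\|v\|_2=1$ and $Du\in\ell_2$. Since $|v|^2\le(1-q^2)^{-1}$ on $[-q,q]$,
$$\langle\Gamma_FDu,Du\rangle\le\frac{e_r}{1-q^2}.$$
On $|z|=\frac12$ we have $|b_0|\le\theta^r$, where $\theta=(q+\frac12)/(1+\frac q2)<1$. Thus $\sum_j4^{-j}|u_j|^2\le\theta^{2r}$. With $L=\lfloor r\log_2(1/\theta)\rfloor$, this implies $\sum_{j<L}|u_j|^2\le\frac14$. Since $\|u\|_2=1$ and $a_j^{-1}\ge\sqrt{j+1}$, we get
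$$\|Du\|^2\ge\tfrac34\sqrt{L+1}\ge\tfrac34\sqrt{r\log_2(1/\theta)}.$$
The vectors $Du\in\ell_2$ with $u\in b_0H^2$ form a closed subspace of codimension at most $r$. The min–max principle gives
$$\sigma_{r+1}\le\frac{4\,e_r}{3(1-q^2)\sqrt{r\log_2(1/\theta)}}.\qquad∎$$

## 5 Conclusions and future work

For every transfer function in $\mathcal H_2(U,Y)$, the singular values of the scaled Hankel operator bound the optimal $\mathcal H_2$ error from both sides, at the prescribed order and with absolute constants. The lower bound of [9] underestimates $e_r$ by a factor of at most $22\sqrt{r+1}$, and this order of growth occurs. Doubling the number of states reduces the factor to at most $32$.

The proof passes through global minimizers at higher orders, so it does not itself give an efficient reduction algorithm. It would be useful to know whether a Petrov–Galerkin projection built from the Gramians of Remark 4.1 satisfies (5). We have not tried to optimize the constant $22$.

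## A Appendix

### A.1 Proof of Lemma 3

By density, it suffices to prove the first inequality for trigonometric polynomials. Put $p=P_-Z$, $q=P_+Z$, $\alpha=\|p\|_4^2$ and $\beta=\|q\|_4^2$. The numbers
$$c=\|pq^*\|_2^2=\langle p^*p,q^*q\rangle,\qquad c'=\|q^*p\|_2^2=\langle pp^*,qq^*\rangle$$
lie in $[0,\alpha\beta]$.

Suppose $c\le c'$. The function $pq^*$ has only negative frequencies, so it is orthogonal to $qp^*$. Therefore
$$\|Z\|_4^2=\|ZZ^*\|_2\ge\|pp^*+qq^*\|_2-\|pq^*+qp^*\|_2\ge\sqrt{\alpha^2+\beta^2+2c}-\sqrt{2c}.$$
The right-hand side is nonincreasing in $c$. It is thus at least
$$\alpha+\beta-\sqrt{2\alpha\beta}=\frac\alpha2+\Big(\sqrt{\alpha/2}-\sqrt\beta\Big)^2\ge\frac\alpha2.$$
If $c'<c$, apply the same argument to $Z^*Z$, which exchanges $c$ and $c'$.

For the second inequality, it suffices to treat finite sections and simple functions $Z$ with $\|Z\|_4=1$. Write the pointwise polar decomposition as $Z=W|Z|$, and put $Z_\zeta=W|Z|^{2\zeta}$, taken to be zero on the kernel of $|Z|$. Define
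$$M_\zeta=\big[a_i^{\zeta/2}\hat Z_\zeta(i+j)a_j^{\zeta/2}\big]_{0\le i,j\le N}.$$
This function is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

For $\operatorname{Re}\zeta=0$, the diagonal factors are unitary, so $\|M_\zeta\|\le\|Z_\zeta\|_\infty\le1$. For $\operatorname{Re}\zeta=1$, the first identity in (7) gives $\|M_\zeta\|_{\mathcal N_2}^2\le\|Z_\zeta\|_2^2=\|Z\|_4^4=1$. The three lines theorem yields $\|M_{1/2}\|_{\mathcal N_4}\le1$. Let $N\to\infty$. ∎

### A.2 Continued proof of Theorem 10

The nonzero squared singular values of $\Gamma_{z^N}$ are $a_ia_{N-i}$ for $0\le i\le N$. They sum to one and tend to zero uniformly as $N\to\infty$. Thus $\tau_m(z^N)/\tau_r(z^N)\to1$, and $\Lambda(r,m)\ge1$. This settles $r=0$.

Let $r\ge1$ and $\ell=m-r$. Consider
$$F_M(z)=Mz^{r-1}+z^{2m},\qquad M\to\infty.$$
Partition all matrices according to the indices $i<r$ and $i\ge r$. The term $Mz^{r-1}$ affects only the leading $r\times r$ block, where it contributes $M$ times an invertible antidiagonal matrix.

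Removing the Schur complement of this block from the trailing block of $\Gamma_{F_M}$ leaves a matrix of rank $r$. As $M\to\infty$, that Schur complement tends to the trailing block of $\Gamma_{z^{2m}}$. Hence, by (7),
$$\limsup_{M\to\infty}\tau_r(F_M)^2\le\sum_{i=r}^{2m-r}a_ia_{2m-i}\le\frac{2\ell+1}{\pi r}. \tag{14}$$

Let $R_M=Mz^{r-1}+E_M$ be an optimal approximant of $F_M$ of degree at most $m$. Comparison with $Mz^{r-1}$ gives $e_m(F_M)\le1$, so $\|E_M\|_2\le2$. Pass to a sequence $M\to\infty$ along which $E_M$ converges weakly to some $E$.

For large $M$, the leading block of $H_{R_M}$ is invertible, and its inverse is $O(1/M)$. Its Schur complement has rank at most $\ell$ and converges entrywise to $[\hat E(2r+i+j)]_{i,j\ge0}$. Therefore $E'=\sum_{k\ge0}\hat E(2r+k)z^k$ has degree at most $\ell$. Along the chosen sequence, (4) and (7) give
$$\liminf e_m(F_M)^2\ge\|z^{2m}-E\|_2^2\ge\|z^{2\ell}-E'\|_2^2\ge\tau_\ell(z^{2\ell})^2\ge\frac{2(\ell+1)}{\pi(2\ell+1)}\ge\frac1\pi.$$
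Together with (14), this shows $\Lambda(r,m)\ge r/(2\ell+1)$. Finally,
$$\frac{m+1}{m+1-r}=1+\frac r{\ell+1}\le1+\frac{2r}{2\ell+1}\le3\Lambda(r,m).\qquad∎$$

## References

[1] V. M. Adamjan, D. Z. Arov and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.* 15 (1971), 31–73.

[2] L. Baratchart, A. Borichev, S. Chevillard, C. Coiffard and R. Zarouf. Lower bounds in $H^2$-rational approximation to Blaschke products. arXiv:2603.16295, 2026.

[3] L. Baratchart, S. Chevillard and T. Qian. Minimax principle and lower bounds in $H^2$-rational approximation. arXiv:1501.01161, 2015.

[4] L. Baratchart and F. Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. *J. Funct. Anal.* 191 (2002).

[5] A. Bashar Abusaksaka and J. R. Partington. Diffusive systems and weighted Hankel operators. arXiv:1704.00518, 2017.

[6] R. A. DeVore. Nonlinear approximation. *Acta Numer.* 7 (1998).

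[7] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* 39 (1984).

[8] K. Glover, R. F. Curtain and J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.* 26 (1988), 863–898.

[9] K. Glover, J. Lam and J. R. Partington. Rational approximation of a class of infinite-dimensional systems: the $L_2$ case. In *Progress in Approximation Theory*, Academic Press, 1991, 405–440.

[10] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.

[11] I. C. Gohberg and N. Ya. Krupnik. Norm of the Hilbert transformation in the $L_p$ space. *Funct. Anal. Appl.* 2 (1968).

[12] S. Gugercin, A. C. Antoulas and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.* 30 (2008).

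[13] C. Guiver and M. R. Opmeer. Model reduction by balanced truncation for systems with nuclear Hankel operators. *SIAM J. Control Optim.* 52 (2014), 1366–1401.

[14] G. A. Latham and B. D. O. Anderson. Frequency-weighted optimal Hankel-norm approximation of stable transfer functions. *Systems Control Lett.* 5 (1985).

[15] F. Lust-Piquard. A Grothendieck factorization theorem on 2-convex Schatten spaces. *Israel J. Math.* 79 (1992).

[16] B. Maurey. *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*. Astérisque 11, 1974.

[17] L. Meier and D. G. Luenberger. Approximation of linear constant systems. *IEEE Trans. Automat. Control* 12 (1967).

[18] A. A. Pekarskii. Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. *Mat. Sb.* 124 (1984). Classes of analytic functions determined by best rational approximations in $H_p$. *Mat. Sb.* 127 (1985).

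[19] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

[20] M. Rosenblum and J. Rovnyak. *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

[21] G. Szegő. *Orthogonal Polynomials*. 4th edition, AMS, 1975.

[22] C. Tilki, T. Breiten and S. Güğercin. From interpolation to $\mathcal H_2$ optimality: model reduction for infinite-dimensional linear control systems. arXiv:2604.12862, 2026.

[23] D. A. Wilson. Optimum solution of model-reduction problem. *Proc. IEE* 117 (1970).
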